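# Maximum Capture Facility Location under Nested Logit Models with Unknown Nest Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum capture problem when the utilities and the nests of a nested logit model are known but the nest parameters are not. We ask how close one plan with $C$ facilities can be to optimal for all parameter values at once, and we determine the worst-case factor. With a fixed number of nests whose parameters are shared by all customer zones, it is $\Theta(\log C/(\log\log C)^{3/2})$, although solving the problem for any guessed parameter can lose $\Omega(\sqrt C)$. We give matching bounds for every number of nests. When the parameters may differ between zones, the factor lies between $\sqrt C/2$ and $\sqrt C/2+2$. It falls to $\Theta(C^{(\bar\mu-1)/(2\bar\mu-1)})$ if the parameters are at most $\bar\mu$. Polynomial-time algorithms attain all these orders. Finally, we find the exact factor when the utilities also range over convex uncertainty sets. It is then $C$ already for two nests.

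**Keywords:** Facility location, maximum capture, nested logit, misspecification, relative regret, submodularity

## 1 Introduction

In the maximum capture problem (MCP), a firm opens at most $C$ facilities in order to win as much demand as possible from a competitor (Benati and Hansen, 2002). Under the nested logit model, the answer depends on the utilities of the locations and on the nest parameters, which say how strongly locations in a nest substitute for each other. The utilities can be identified by comparing one location at a time with the competitor. Such comparisons carry no information about the nest parameters.

Dam, Ta and Mai (2023) protect the firm against errors in the utilities. In their Appendix C.1 they compute robust plans under the multinomial logit (MNL) model and evaluate them under nested logit. The advantage of the robust plans largely disappears, and the authors leave uncertainty in the correlation structure open.

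Their max-min criterion says little about this uncertainty. Every plan captures least when correlation is strongest, so the criterion only looks at that extreme model. We therefore ask a different question: *is there one plan that competes, for every value of the nest parameters, with the best plan for that value?* We call the best factor that can always be guaranteed the *price of misspecification*.

**Our contributions:** We determine this price. For $L$ nests and unrestricted parameters, the results are as follows, where $\lambda=\ln(L\ln C)$.

| Nest parameters | Known utilities, or rectangular uncertainty sets | Convex uncertainty sets |
|---|---|---|
| Shared, $L=1$ | $\Theta\big(\ln C/(\ln\ln C)^{3/2}\big)$ | exactly $\sqrt C$ |
| Shared, $2\le L\le\sqrt C$ | $\Theta\big(L\ln C/\lambda^{3/2}+L\sqrt{(\ln C)/\lambda}\big)$ | exactly $C$ |
| Shared with $L\ge\sqrt C$, or zone-specific | between $\sqrt C/2$ and $\sqrt C/2+2$ | exactly $C$ |

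The main result is the formula for shared parameters (Theorem 3). With few nests, a hedged plan has an exponentially better guarantee than a plan optimized for any one model, including the MNL and max-min plans. For zone-specific parameters with a known upper bound, we find the exact exponent of $C$ and attain it by a greedy algorithm (Theorem 1).

**Literature review:** Dam, Ta and Mai (2022) prove that the deterministic MCP is submodular under generalized extreme value models. Le et al. (2024) treat cross-nested logit, and Legault and Frejinger (2022) turn general random utility models into covering problems. These papers take the correlation structure as given. Ratio criteria like ours appear in robust influence maximization (He and Kempe, 2016). We know of no earlier bounds on the price studied here.

The attraction of a nest is an $\ell_p$ norm, so our question is related to simultaneous optimization of norms (Goel and Meyerson, 2006; Golovin et al., 2008; Gupta, Moondra and Singh, 2023). That literature mostly concerns minimization, and it covers all $\ell_p$ norms with a logarithmic grid of values of $p$. Splitting the budget over such a grid gives $O(\log C)$ for one nest. Theorem 3 improves on this and shows that the improved order is optimal.

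The closest relative of the constant in $\sqrt C/2$ comes from approval voting. The best utilitarian guarantee for a proportional committee of size $k$ is $2/\sqrt k-1/k$ (Lackner and Skowron, 2020; Brill and Peters, 2023). Our Theorem 2 uses the harmonic score of proportional approval voting and its swap argument (Aziz et al., 2017). The new step is to control marginal gains in all nested logit models simultaneously.

We also borrow the concavity of Poisson rounding (Dughmi, Roughgarden and Yan, 2011), the representation of nested logit by stable variables (Cardell, 1997), and the approximation of a convex function by few tangents (Rote, 1992).

**Paper outline:** Section 2 defines the problem. Section 3 contains the bounds, Section 4 discusses computation, and Section 5 concludes. The remaining proofs are in the appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $f(j|A)=f(A\cup\{j\})-f(A)$. The indicator vector of $T$ is $\mathbf 1_T$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

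## 2 Background: The MCP with Unknown Nest Parameters

### 2.1 The Nested Logit MCP

The locations $[m]$ are partitioned into nests $n_1,\dots,n_L$, some possibly empty. Zone $i\in I$ has demand $q_i>0$ and gives location $j$ the attraction $Y^i_j=e^{v_{ij}}$. The competitor's attraction is $1$. We allow zero attractions, provided that not all are zero. By continuity, they can be replaced by small positive numbers in our lower bounds.

We describe a nest parameter $\mu\in[1,\infty]$ by $\theta=1/\mu\in[0,1]$, and put

$$
G_\theta(\mathbf Y|S)=\Big(\sum_{j\in S}Y_j^{1/\theta}\Big)^{\theta},\qquad G_0(\mathbf Y|S)=\max_{j\in S}Y_j,\qquad \psi(x)=\frac{x}{1+x},
$$

with $G_\theta(\mathbf Y|\emptyset)=0$. If zone $i$ has parameter $\theta_{il}$ in nest $l$, the captured demand is

$$
f_{\boldsymbol\theta}(S)=\sum_{i\in I}q_i\,\psi\Big(\sum_{l\in[L]}G_{\theta_{il}}(\mathbf Y^i|S\cap n_l)\Big).
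$$

The MNL model is the case $\boldsymbol\theta=\mathbf 1$. A *plan* is a set $S$ with $|S|\le C$, where $C\ge2$. Let $\mathrm{OPT}_{\boldsymbol\theta}$ be the largest value of a plan.

**Remark 1 (Basic properties).**

(i) $G_\theta$ is the $\ell_{1/\theta}$ norm of $(Y_j)_{j\in S}$. It is monotone and submodular in $S$, and so is $f_{\boldsymbol\theta}$.

(ii) If $G_\theta\neq0$, then $\ln G_\theta=\max_\pi\sum_j\pi_j(\ln Y_j-\theta\ln\pi_j)$, where $\pi$ ranges over probability vectors on $\{j\in S:Y_j>0\}$. Hence $\ln G_\theta$ is convex in $\theta$, with slopes in $[0,\ln|S|]$.

(iii) It follows that for every plan $S$ and all $\boldsymbol\theta\le\boldsymbol\theta'$,

$$
f_{\boldsymbol\theta}(S)\le f_{\boldsymbol\theta'}(S)\le C^{\|\boldsymbol\theta'-\boldsymbol\theta\|_\infty}f_{\boldsymbol\theta}(S).\tag{1}
$$

### 2.2 The Price of Misspecification

Each parameter is known to lie in $[1-\delta,1]$, where $0<\delta\le1$. This means $1\le\mu\le\bar\mu$ with $\delta=1-1/\bar\mu$. The parameters are *shared* if $\theta_{il}=\theta_l$ for all $i$. They are *zone-specific* if all $\theta_{il}$ vary freely. The regret of a plan is

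$$
\mathrm{reg}(S)=\sup_{\boldsymbol\theta}\frac{\mathrm{OPT}_{\boldsymbol\theta}}{f_{\boldsymbol\theta}(S)}.
$$

The *price of misspecification* is the supremum of $\min_{|S|\le C}\mathrm{reg}(S)$ over all instances with the given $C$, $L$ and $\delta$.

The usual practice is to guess the parameters and solve the resulting MCP. The next proposition, proved in Appendix A.1, shows what this can cost.

**Proposition 1 (Cost of guessing).** *Let $\delta=1$, with one nest and a shared parameter. For every $\hat\theta\in[0,1]$ there is an instance in which every plan optimal for $\hat\theta$ has regret at least $\sqrt C/4$.*

## 3 Tight Bounds on the Price of Misspecification

We begin with zone-specific parameters, because the greedy lemma proved there is also needed for shared parameters.

### 3.1 Zone-Specific Parameters

**Theorem 1 (Bounded nest parameters).** *Let $P=C^{\delta/(1+\delta)}$. For zone-specific parameters and any $L$, the price lies between $P/2$ and $2P+2$. The same holds for shared parameters if $L\ge P$.*

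The exponent equals $(\bar\mu-1)/(2\bar\mu-1)$. The experiments of Dam, Ta and Mai (2023) use parameters up to $1.5$, for which it is $1/4$.

For the upper bound, we pretend that customers notice only their $r$ best open facilities in each nest. Let $\mathrm{top}_r(\mathbf Y|S)$ be the sum of the $r$ largest $Y_j$ with $j\in S$, or of all of them if $|S|<r$. Define the monotone submodular function

$$
\Phi_r(S)=\sum_iq_i\,\psi(H_i(S)),\qquad H_i(S)=r^{-\delta}\sum_l\mathrm{top}_r(\mathbf Y^i|S\cap n_l).
$$

**Lemma 1 (Greedy on the surrogate).** *Let $A$ be obtained by $k$ greedy steps on $\Phi_r$. If $T$ has at most $b$ locations in each nest, then for every $\boldsymbol\theta$ with entries in $[1-\delta,1]$,*

$$
f_{\boldsymbol\theta}(A\cup T)\le\Big(1+\frac br+\frac{r^\delta|T|}{k}\Big)f_{\boldsymbol\theta}(A).
$$

**Proof.** Fix a zone and drop its index. Put $G_l=G_{\theta_l}(\mathbf Y|A\cap n_l)$, $G=\sum_lG_l$ and $H=H(A)$. Hölder's inequality gives $H\le G$.

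Let $j\in n_l\setminus A$. Let $y$ be the $r$-th largest attraction in $A\cap n_l$, or $0$ if there is none, and put $d=(Y_j-y)_+$. Adding a location of attraction $y$ multiplies $G_l$ by at most $(1+1/r)^{\theta_l}\le1+1/r$. By the triangle inequality, adding $j$ raises $G_l$ by at most $G_l/r+d$. It raises $H$ by exactly $r^{-\delta}d$. Since $\psi$ is concave and $H\le G$,

$$
\psi(G+G_l/r+d)-\psi(G)\le\psi'(G)\frac{G_l}{r}+r^\delta\big[\psi(H+r^{-\delta}d)-\psi(H)\big].
$$

We sum over $j\in T\setminus A$ and over zones, using $G\psi'(G)\le\psi(G)$:

$$
\sum_{j\in T\setminus A}f_{\boldsymbol\theta}(j|A)\le\frac brf_{\boldsymbol\theta}(A)+r^\delta\sum_{j\in T\setminus A}\Phi_r(j|A).
$$

Each greedy step gained at least $\Phi_r(j|A)$. Hence $\Phi_r(j|A)\le\Phi_r(A)/k\le f_{\boldsymbol\theta}(A)/k$, and submodularity of $f_{\boldsymbol\theta}$ finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $k=b=C$ and $r=\lceil C/P\rceil$. The regret of $A$ is at most $1+C/r+r^\delta\le2P+2$.

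For the lower bound, take $n$ disjoint blocks of $C$ locations. Each block has its own zone of demand $1/\varepsilon$, with attraction $\varepsilon$ on the block and $0$ elsewhere. The blocks have independent parameters if the parameters are zone-specific, or if each block is a nest.

Any plan $S$ has at most $C/n$ locations in some block. Give that block the parameter $1$ and the others $1-\delta$. By concavity,

$$
f_{\boldsymbol\theta}(S)\le\frac Cn+(n-1)^\delta C^{1-\delta},\qquad\text{while}\qquad\mathrm{OPT}_{\boldsymbol\theta}\ge\frac{C}{1+\varepsilon C}.\tag{2}
$$

For $n=\lceil P\rceil$ the first bound is at most $2C/P$. Now let $\varepsilon\to0$. ∎

For unrestricted parameters, this lower bound is exact up to an additive constant. The proof is in Appendix A.2.

**Theorem 2 (Sharp constant).** *For $\delta=1$, every instance has a plan of regret at most $(\sqrt{C+1}+3)/2$. Hence the price lies between $\sqrt C/2$ and $\sqrt C/2+2$ for zone-specific parameters, and for shared parameters with $L\ge\sqrt C$.*

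### 3.2 Shared Parameters

In this subsection $\delta=1$ and $\boldsymbol\theta\in[0,1]^L$. We put

$$
\Lambda=\ln C,\qquad\lambda=\ln(L\Lambda),\qquad M(t)=1+\sqrt{\frac\Lambda t}+\frac{\Lambda}{t^{3/2}},\qquad\rho=L\,M(\lambda).
$$

**Theorem 3 (Shared nest parameters).** *For $C\ge16$ and $1\le L\le\sqrt C$, the price of misspecification is $\Theta(\rho)$.*

Since $\lambda\le\Lambda$, this is the formula in the introduction. The lower bound is proved in Appendix A.5. For the upper bound we construct a fractional plan and round it.

Given $\mathbf z\in\mathbb R^m_+$, open $N_j$ copies of each location $j$ in its nest, where the $N_j$ are independent Poisson variables with means $z_j$. Let $F_{\boldsymbol\theta}(\mathbf z)$ be the expected captured demand. It is nondecreasing in $\mathbf z$, in $\boldsymbol\theta$ and in the attractions, and $F_{\boldsymbol\theta}(\mathbf 0)=0$. The next two lemmas are proved in Appendices A.3 and A.4.

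**Lemma 2 (Concave extension).** *$F_{\boldsymbol\theta}$ is concave. If $\mathbf z\in[0,1]^m$ and $R$ contains each $j$ independently with probability $z_j$, then $\mathbb Ef_{\boldsymbol\theta}(R)\ge F_{\boldsymbol\theta}(\mathbf z)$.*

**Lemma 3 (Thinning).** *Consider one nest and one zone of unit demand, and let $0<\varepsilon\le1$. Suppose that $Y_j\le1$ for $j\in T$ and that $G=G_\theta(\mathbf Y|T)\le\varepsilon^{-1/2}$. Then*

$$
F_\theta\big(\varepsilon^{1+(1-\theta)/2}\,\mathbf 1_T\big)+F_0(\varepsilon\mathbf 1_T)\ge\varepsilon G/11.
$$

Suppose that we want a fraction $\varepsilon=e^{-t}$ of the optimum for every $\theta$. By Lemma 3, only the values of $\theta$ within about $1/t$ of $1$ are expensive to serve. When $t^2\le\Lambda$, we cut this range into about $\Lambda/t^2$ windows, on each of which $\psi$ can be treated as linear. Log-convexity then lets about $\sqrt t$ plans serve a whole window. This is the origin of the exponent $3/2$.

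**Lemma 4 (One nest).** *Suppose that there is one nest. Let $1\le B\le C$, $t\ge1$, $\varepsilon=e^{-t}$ and $\gamma=32\,\varepsilon M(t)$. There is $\mathbf z\ge\mathbf 0$ with $\|\mathbf z\|_\infty\le\gamma$ and $\|\mathbf z\|_1\le\gamma B$ such that*

$$
F_\theta(\mathbf z)\ge\varepsilon f_\theta(T)/60\qquad\text{for all }\theta\in[0,1]\text{ and }|T|\le B.
$$

**Proof.** All sets in this proof have size at most $B$. Put $\eta=\min\{t/(2\Lambda),1/t\}$. For integers $k\ge0$ with $k\eta<1$, window $k$ is the interval $[a,b]$ with $b=1-k\eta$ and $a=(b-\eta)_+$. On this window define

$$
g_\theta(T)=\sum_iq_i\frac{G_\theta(\mathbf Y^i|T)}{\max\{1,G_a(\mathbf Y^i|T)\}}.
$$

Since $\psi(x)\le\min\{1,x\}$ and $G_\theta\ge G_a$, we have $f_\theta(T)\le g_\theta(T)$.

Divide the attractions of zone $i$ by $\max\{1,G_a(\mathbf Y^i|T)\}$. On $T$, the new attractions are at most $1$, and their value of $G_\theta$ is at most $C^\eta\le\varepsilon^{-1/2}$. With $x_k=\varepsilon e^{-tk\eta/2}$, Lemma 3 and the monotonicity of $F$ therefore give

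$$
F_\theta(x_k\mathbf 1_T)+F_0(\varepsilon\mathbf 1_T)\ge\varepsilon g_\theta(T)/11\qquad\text{for }\theta\in[a,b].\tag{3}
$$

Next we select a few sets for the window. We ignore sets with $g\equiv0$, and if all sets are of this kind, the lemma is trivial. Sums of log-convex functions are log-convex. So by Remark 1(ii), each $\ln g_\theta(T)$ is convex in $\theta$ with slopes in $[0,\Lambda]$.

Let $h(\theta)=\max_T\ln g_\theta(T)$. For each $\theta$, choose a maximizer $T_\theta$ and a subgradient $\sigma_\theta\in[0,\Lambda]$ of its function at $\theta$. Then $\sigma_\theta$ is also a subgradient of $h$, so it is nondecreasing in $\theta$.

Partition $[a,b]\times[0,\Lambda]$ into a $p\times p$ grid, where $p=\lceil\sqrt{\eta\Lambda}\,\rceil$. The points $(\theta,\sigma_\theta)$ form a chain, so they meet fewer than $2p$ cells. Choose one point $(\theta',\sigma_{\theta'})$ in each of these cells, and let $\mathcal T_k$ consist of the sets $T_{\theta'}$. If $\theta$ and $\theta'$ give the same cell, then

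$$
\ln g_\theta(T_{\theta'})\ge h(\theta')+\sigma_{\theta'}(\theta-\theta')\ge h(\theta)-(\sigma_\theta-\sigma_{\theta'})(\theta-\theta')\ge h(\theta)-1.\tag{4}
$$

Let $T^\circ$ maximize $F_0(\varepsilon\mathbf 1_T)$, and set

$$
\mathbf z=\varepsilon\mathbf 1_{T^\circ}+\sum_kx_k\sum_{T\in\mathcal T_k}\mathbf 1_T.
$$

For a set in $\mathcal T_k$, each term on the left of (3) is at most $F_\theta(\mathbf z)$. Together with (4), this gives $2F_\theta(\mathbf z)\ge\varepsilon f_\theta(T)/(11e)$ for every $T$, and $22e<60$.

It remains to bound the sum of the coefficients in $\mathbf z$. Since $t\eta\le1$, this sum is at most $\varepsilon(1+8p/(t\eta))$. If $\eta=1/t$, this is at most $\varepsilon(9+8\sqrt{\Lambda/t})$. If $\eta=t/(2\Lambda)$, then $p\le2\sqrt t$, and it is at most $\varepsilon(1+32\Lambda/t^{3/2})$. Both bounds are at most $\gamma$. ∎

With several nests, we do not know how the optimum divides its budget. We prepare each nest for every dyadic share.

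**Lemma 5 (All nests).** *There is $\mathbf z\in[0,1]^m$ with $\|\mathbf z\|_1\le C/12$ and $F_{\boldsymbol\theta}(\mathbf z)=\Omega(\mathrm{OPT}_{\boldsymbol\theta}/\rho)$ for all $\boldsymbol\theta\in[0,1]^L$.*

**Proof.** Let $w$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $1/L$. Put $t_w=\ln(ew\rho)$, which is at least $1$ because $\rho\ge L$. Apply Lemma 4 to nest $l$ with $B=wC$ and $t=t_w$, and call the result $\mathbf z^{l,w}$. Set

$$
\mathbf z=\frac14\sum_{l,w}w\,\mathbf z^{l,w}.\tag{5}
$$

Fix $\boldsymbol\theta$ and an optimal plan $T$. Let $w_l$ be the least $w$ with $|T\cap n_l|\le wC$. Then $w_l\le2|T\cap n_l|/C+2/L$, so $\sum_lw_l\le4$. Monotonicity and concavity of $F_{\boldsymbol\theta}$, followed by subadditivity of $f_{\boldsymbol\theta}$, give

$$
F_{\boldsymbol\theta}(\mathbf z)\ge\sum_l\frac{w_l}4F_{\boldsymbol\theta}(\mathbf z^{l,w_l})\ge\sum_l\frac{f_{\boldsymbol\theta}(T\cap n_l)}{240e\rho}\ge\frac{\mathrm{OPT}_{\boldsymbol\theta}}{240e\rho}.
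$$

From $\rho\ge e^\lambda/\lambda^{3/2}$ we get $t_1\ge1+\lambda-\frac32\ln\lambda\ge\lambda/2$. Also $t_1=t_w+\ln(1/w)\le t_w\ln(e/w)$. Hence $M(t_w)\le(2\ln(e/w))^{3/2}M(\lambda)$. Different nests have disjoint supports, so

$$
\|\mathbf z\|_1=O(C)\sum_ww\ln^{3/2}(e/w)=O(C),\qquad\|\mathbf z\|_\infty=O(1/L)\sum_w\ln^{3/2}(e/w)=O(1).
$$

Finally we divide $\mathbf z$ by a large enough constant. By concavity, $F_{\boldsymbol\theta}(\mathbf z)$ falls by at most that factor. ∎

The rounding must succeed for all $\boldsymbol\theta$ at once. We use the following inequality (Vondrák, 2010, Corollary 3.2, derived from the work of Boucheron, Lugosi and Massart). If $g$ is nonnegative and submodular with marginal values in $[0,\kappa]$, and $R$ contains its elements independently, then

$$
\Pr\big[g(R)\le\tfrac12\mathbb Eg(R)\big]\le\exp\big(-\mathbb Eg(R)/(8\kappa)\big).\tag{6}
$$

**Proof of the upper bound in Theorem 3.** By Theorem 1, we may assume that $C$ is large and $\rho\le\sqrt C$. Let $A_1$ and $A_2$ result from $\lfloor C/3\rfloor$ greedy steps on $\Phi_r$, with $r=\lceil\sqrt C\rceil$ and $r=\lceil\rho\rceil$ respectively. Sample $R$ from the vector $\mathbf z$ of Lemma 5, and put $S=A_1\cup A_2\cup R$. By Markov's inequality, $S$ is a plan with probability at least $3/4$.

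Lemma 1, applied to singletons, shows that $R\mapsto f_{\boldsymbol\theta}(A_1\cup R)$ has marginal values $O(f_{\boldsymbol\theta}(A_1)/\sqrt C)$. Its mean is at least $f_{\boldsymbol\theta}(A_1)$, and by Lemma 2 it is at least $F_{\boldsymbol\theta}(\mathbf z)$. By (6), for each fixed $\boldsymbol\theta$,

$$
f_{\boldsymbol\theta}(S)\ge\tfrac12F_{\boldsymbol\theta}(\mathbf z)=\Omega(\mathrm{OPT}_{\boldsymbol\theta}/\rho)\tag{7}
$$

except with probability $e^{-\Omega(\sqrt C)}$.

Let $\mathcal G$ consist of the vectors in $[0,1]^L$ whose entries are multiples of $1/\lceil\Lambda\rceil$ and which have at most $C^{1/3}$ nonzero entries. Then $|\mathcal G|=e^{O(C^{1/3}\Lambda)}$. So with probability at least $2/3$, the set $S$ is a plan and (7) holds throughout $\mathcal G$. Assume that this happens.

Now take any $\boldsymbol\theta$ and an optimal plan $T$. Call a nest large if it contains more than $\rho^2$ locations of $T$. Since $L\le\rho$, there are at most $\min\{\rho,C/\rho^2\}\le C^{1/3}$ large nests. Let $T'$ be the part of $T$ that lies in them. Lemma 1 with $b=\rho^2$ gives

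$$
f_{\boldsymbol\theta}(T\setminus T')=O(\rho)f_{\boldsymbol\theta}(A_2).
$$

Define $\boldsymbol\theta'\in\mathcal G$ by rounding $\boldsymbol\theta$ down in the large nests and setting it to zero elsewhere. The value of $T'$ depends only on the parameters of the large nests. By (1) and (7),

$$
f_{\boldsymbol\theta}(T')\le e\,f_{\boldsymbol\theta'}(T')=O(\rho)f_{\boldsymbol\theta'}(S)\le O(\rho)f_{\boldsymbol\theta}(S).
$$

Adding the two estimates proves that $\mathrm{reg}(S)=O(\rho)$. ∎

### 3.3 Uncertain Utilities

We now let the utilities of zone $i$ range over a compact convex set $\mathcal V_i$, as in Dam, Ta and Mai (2023). The objective becomes

$$
f^{\rm WC}_{\boldsymbol\theta}(S)=\sum_iq_i\,\psi\Big(\min_{\mathbf v\in\mathcal V_i}\sum_lG_{\theta_{il}}(e^{\mathbf v}|S\cap n_l)\Big),
$$

and we measure regret with $f^{\rm WC}$ in place of $f$. If $\mathcal V_i$ is rectangular, its lower corner is a minimizer for every $S$ and $\boldsymbol\theta$, so Theorems 1–3 hold unchanged. For general convex sets, hedging gives no worst-case improvement over guessing.

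**Theorem 4 (Convex uncertainty sets).** *The price is exactly $C^{\delta/2}$ for one nest with a shared parameter. It is exactly $C^\delta$ if $L\ge2$ or if the parameters are zone-specific.*

**Proof.** Inequality (1) holds for each utility vector, and hence for $f^{\rm WC}$. A plan that is optimal when all parameters equal $1-\delta$ therefore has regret at most $C^\delta$. With a single parameter, take a plan optimal at $1-\delta/2$. Applying (1) on either side of this point gives regret at most $C^{\delta/2}$.

For the lower bounds, let $T$ be a block of $C$ locations in one nest. Give it a zone with demand $1/\varepsilon$ and uncertainty set

$$
\mathcal V=\Big\{\mathbf v:\ \sum_{j\in T}v_j=C\ln\varepsilon,\quad v_j\ge2\ln\varepsilon\ \ (j\in T),\quad v_j=2\ln\varepsilon\ \ (j\notin T)\Big\}.
$$

By the AM–GM inequality, the worst-case attraction of $T$ is $\varepsilon C^\theta$. Any other plan misses a location of $T$. The adversary can raise that location's utility and give every open location attraction $\varepsilon^2$. As $\varepsilon\to0$, the zone thus contributes $C^\theta$ to the plan $T$ and $0$ to every other plan.

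Take two such blocks with independent parameters. A plan contains at most one of them. Giving parameter $1$ to a block it does not contain, and $1-\delta$ to the other, forces regret at least $C^\delta$ in the limit.

With a single parameter, take one block and one further location $j_0$. Add a zone of demand $2C^{1-\delta/2}$, with attraction $1$ at $j_0$ and $\varepsilon^2$ elsewhere. In the limit, $T$ loses a factor $C^{\delta/2}$ at $\theta=1-\delta$. Every other plan loses at least this factor at $\theta=1$. ∎

**Remark 2.** For $C=2$ and $\theta=1$, the block zone gives each singleton value at most $\varepsilon$ and the pair value $2/(1+2\varepsilon)$. So $f^{\rm WC}$ need not be submodular, contrary to Theorem 2 of Dam, Ta and Mai (2023). The second-derivative identity in their Lemma 1 fails because the adversary's minimizer moves with the location vector. We use neither statement.

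## 4 Algorithms

We count operations on real numbers, including powers and logarithms, at unit cost, and we assume $C\le m$. The plan in Theorem 1 is computed by one greedy run. For shared parameters we use the following procedure.

**Algorithm 1 (Hedging over shared parameters).**

1. If $\rho>\sqrt C$ or $C$ is below a fixed constant, return the plan of Theorem 1.
2. For each nest $l$ and each $w$ in Lemma 5, take $B$, $\varepsilon$ and $\gamma$ as there and in Lemma 4. For each multiple $\theta$ of $1/\lceil\Lambda\rceil$ in $[0,1]$, let $U_\theta$ be the value of $\lfloor B\rfloor$ greedy steps on $f_\theta$ within the nest. Skip nests of value zero.
3. Obtain $\mathbf z^{l,w}$ by maximizing $\min_\theta F_\theta(\mathbf z)/U_\theta$ to additive error $\varepsilon/120$. Here $\mathbf z\ge\mathbf 0$ is supported on the nest, with $\|\mathbf z\|_\infty\le\gamma$ and $\|\mathbf z\|_1\le\gamma B$.
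4. Combine these vectors by (5), scale down, and sample $R$. Return $A_1\cup A_2\cup R$, omitting $R$ if $|R|>C/3$.

**Corollary 1.** *Algorithm 1 runs in randomized polynomial time and returns a plan of regret $O(\rho)$ with probability at least $1/2$.*

**Proof.** The objective in Step 3 is concave by Lemma 2, and its maximum is at least $\varepsilon/60$ by Lemma 4.

The value $U_\theta$ is at least that of any single location in the nest. So each partial derivative of $F_\theta/U_\theta$ is the expectation of a variable in $[0,1]$, namely the normalized gain from one more copy of a location. The function itself is the expectation of a nonnegative variable bounded by $\sum_jN_j$. Sampling therefore estimates values and gradients to any inverse-polynomial accuracy with high probability. Since $1/\varepsilon\le e\sqrt C$, the projected subgradient method carries out Step 3 in polynomial time.

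By Nemhauser, Wolsey and Fisher (1978), $U_\theta\ge(1-1/e)f_\theta(T)$ for all $T$ in the nest with $|T|\le B$. Rounding $\theta$ down to the grid loses at most a factor $e$, by (1). Thus $\mathbf z^{l,w}$ satisfies Lemma 4 with a smaller constant, and the proofs of Lemma 5 and Theorem 3 apply. ∎

## 5 Conclusion

We have determined the worst-case cost of not knowing the nest parameters in the MCP. It is sublogarithmic in the number of facilities when a few parameters are shared by all zones. It grows roughly linearly with the number of nests until it reaches $\sqrt C/2+O(1)$. These guarantees survive rectangular uncertainty in the utilities, but not general convex uncertainty.

Theorem 3 is asymptotic, and its constants are not optimized. We have not tested the algorithms on data. It would be useful to know how large the best regret is on benchmark instances, and whether Theorem 3 extends to cross-nested logit.

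## Appendix A: Proofs

### A.1 Proof of Proposition 1

Multiplying attractions by $\varepsilon$ and dividing demands by $\varepsilon$ replaces $\psi$ by the identity as $\varepsilon\to0$. We work in this limit, which suffices because the optimality comparisons below are strict. Each instance has a main zone of unit demand. It also has $C$ private locations, each worth $a$ through a zone of its own.

If $\hat\theta\ge1/2$, give the main zone $C$ locations of attraction $1$, and let $a=1/(3\sqrt C)$. Each main location adds at least $\hat\theta C^{\hat\theta-1}>a$, so the optimal plan opens all of them. At $\theta=0$ it earns $1$, while the private locations earn $\sqrt C/3$.

If $\hat\theta<1/2$, give the main zone one heavy location of attraction $1$ and $C$ light ones of attraction $C^{-1/2}$. Let $a=1/C$, and consider a plan with $s$ light locations. Without the heavy location it earns at most $\sqrt{s/C}+1-s/C\le5/4$ at $\hat\theta$. With the heavy location it earns at most $1+s/(2C)+(C-1-s)/C$. So every optimal plan consists of the heavy location and $C-1$ private ones. At $\theta=1$ it earns less than $2$, while the light locations earn $\sqrt C$. ∎

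### A.2 Proof of Theorem 2

The lower bound is in Theorem 1. For the upper bound we may assume $m>C$.

Let a customer in zone $i$ draw independent unit exponential variables $\tau,E_1,\dots,E_L$, and *accept* $j\in n_l$ if $\tau Y^i_j>E_l$. Let $a_j$ indicate acceptance, put $s(S)=\sum_{j\in S}a_j$, and write $\langle\cdot\rangle=\sum_iq_i\mathbb E_i[\cdot]$. Since $\psi(x)=\mathbb E[1-e^{-\tau x}]$, we have $f_{\mathbf 0}(S)=\langle\mathbf 1\{s(S)\ge1\}\rangle$.

Let $A$ maximize the score $\langle1+\frac12+\dots+\frac1{s(A)}\rangle$ over sets of size $C$, and fix $j\notin A$. Consider the $C+1$ losses in score caused by deleting one element from $A\cup\{j\}$. They sum to $f_{\mathbf 0}(A\cup\{j\})$, and the loss for $j$ is the smallest. Therefore

$$
(C+1)\Big\langle\frac{a_j}{s(A)+1}\Big\rangle\le f_{\mathbf 0}(A)+\big\langle a_j\mathbf 1\{s(A)=0\}\big\rangle.
$$

With $d(0)=C$ and $d(s)=(C+1)/(s+1)$ for $s\ge1$, this reads

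$$
\langle a_j\,d(s(A))\rangle\le f_{\mathbf 0}(A).\tag{8}
$$

Put $\beta=2\sqrt{C+1}-2$. The AM–GM inequality gives $\beta\le(s-1)_++d(s)$ for all integers $s\ge0$.

Now fix $\boldsymbol\theta$, a zone $i$ and the value of $\tau$. Put $\mathbf y=\tau\mathbf Y^i$ and

$$
Q_l=\exp\big(-G_{\theta_{il}}(\mathbf y|A\cap n_l)\big)\le Q^0_l=\exp\big(-G_0(\mathbf y|A\cap n_l)\big).
$$

Let $l$ be the nest of $j$, and let $g(y)$ be the decrease of $Q_l$ when a location of attraction $y$ is added. The new norm is at least $y$, and it is nondecreasing and 1-Lipschitz in $y$. Hence $0\le g'(y)\le e^{-y}$ almost everywhere.

Let $\nu(y)=|\{k\in A\cap n_l:y_k>y\}|$. Insert the members of $A\cap n_l$ one at a time, starting with the most attractive. By submodularity of $1-e^{-G_\theta}$, each later member $k$ decreases $e^{-G_\theta}$ by at least $g(y_k)$. Summing gives

$$
\int_0^\infty g'(y)(\nu(y)-1)_+\,dy\le Q^0_l-Q_l.
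$$

Consequently,

$$
\beta g(y_j)\le\int_0^{y_j}g'(y)\big[(\nu(y)-1)_++d(\nu(y))\big]dy\le Q^0_l-Q_l+\int_0^{y_j}e^{-y}d(\nu(y))\,dy.
$$

Multiply this by $\prod_{l'\ne l}Q_{l'}$. The left side becomes $\beta$ times the gain in $1-\prod_{l'}Q_{l'}$ from adding $j$. The difference $Q_l^0-Q_l$ contributes at most $\prod_{l'}Q^0_{l'}-\prod_{l'}Q_{l'}$.

The integral contributes at most $\mathbb E_i[a_jd(s(A))\mid\tau]$. Indeed, with probability $\prod_{l'\ne l}Q^0_{l'}$, independently of $E_l$, the customer accepts nothing in $A\setminus n_l$, and then $s(A)=\nu(E_l)$.

Averaging over $\tau$, summing over zones and using (8), we obtain

$$
\beta f_{\boldsymbol\theta}(j|A)\le\big(f_{\boldsymbol\theta}(A)-f_{\mathbf 0}(A)\big)+f_{\mathbf 0}(A)=f_{\boldsymbol\theta}(A).
$$

By submodularity, $\mathrm{reg}(A)\le1+C/\beta=(\sqrt{C+1}+3)/2$. ∎

### A.3 Proof of Lemma 2

It suffices to treat one zone of unit demand. Take independent variables $\tau,Z_1,\dots,Z_L$, with $\tau$ unit exponential.

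- If $\theta_l>0$, let $Z_l$ be positive stable with $\mathbb Ee^{-xZ_l}=e^{-x^{\theta_l}}$, so that $Z_l=1$ when $\theta_l=1$. For $j\in n_l$, put $p_j=1-\exp(-Z_l(\tau Y_j)^{1/\theta_l})$.
- If $\theta_l=0$, let $Z_l$ be unit exponential. For $j\in n_l$, put $p_j=\mathbf 1\{Z_l<\tau Y_j\}$.

Integrating over the $Z_l$ and then over $\tau$ shows that opening $N_j$ copies of each $j$ captures $\mathbb E[1-\prod_j(1-p_j)^{N_j}]$. Hence

$$
F_{\boldsymbol\theta}(\mathbf z)=\mathbb E\big[1-e^{-\sum_jz_jp_j}\big],\qquad\mathbb Ef_{\boldsymbol\theta}(R)=\mathbb E\Big[1-\prod_j(1-z_jp_j)\Big].
$$

The first expression is concave in $\mathbf z$ and is at most the second. ∎

### A.4 Proof of Lemma 3

Assume $G>0$. We repeatedly use $\psi(x)\ge x/2$ on $[0,1]$. If $\theta=0$, the best location alone gives $F_0(\varepsilon\mathbf 1_T)\ge(1-e^{-\varepsilon})G/2\ge\varepsilon G/4$.

Let $\theta>0$. The numbers $\pi_j=(Y_j/G)^{1/\theta}$, $j\in T$, sum to $1$. Call $j$ heavy if $\pi_j>\varepsilon$, and light otherwise. There are at most $1/\varepsilon$ heavy locations.

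Suppose first that the heavy $\pi_j$ sum to at least $1/2$. At rate $\varepsilon$, a given heavy location is the only heavy one opened with probability at least $\varepsilon/e$. These events are disjoint, and $Y_j\ge G\pi_j$. Thus $F_0(\varepsilon\mathbf 1_T)\ge\varepsilon G/(4e)\ge\varepsilon G/11$.

Otherwise put $u=\varepsilon^{(1-\theta)/2}$, sample at rate $\varepsilon u$, and let $X=\sum_{j\text{ light}}N_j\pi_j/\varepsilon$. Then $u/2\le\mathbb EX\le1$ and $\mathrm{Var}\,X\le\mathbb EX$, so $\mathbb EX^2\le2\mathbb EX$. Since $\min\{1,X\}\ge X-X^2/4$, we get $\mathbb E\min\{1,X\}\ge u/4$.

The sampled attraction is at least

$$
G(\varepsilon X)^\theta\ge G\,\varepsilon^{(1+\theta)/2}\min\{1,X\}=\frac{G\varepsilon}{u}\min\{1,X\}.
$$

The right side is at most $1$ because $G\le\varepsilon^{-1/2}$. Hence $F_\theta(\varepsilon u\mathbf 1_T)\ge\varepsilon G/8$. ∎

### A.5 Proof of the Lower Bound in Theorem 3

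If $\lambda<8$, then $C$ and $\rho$ are bounded and there is nothing to prove. If $\lambda>\Lambda/8$, then $M(\lambda)=O(1)$, and (2) with $n=L$ gives a price of at least $L/2$. So assume $8\le\lambda\le\Lambda/8$, and put

$$
J=\Big\lfloor\min\big\{\sqrt\lambda,\sqrt{\Lambda/\lambda}\big\}\Big\rfloor,\qquad W=\Big\lceil\frac{\Lambda}{12\lambda^2}\Big\rceil,\qquad N=LWJ.
$$

If $\lambda^2\le\Lambda$, then $WJ\ge\Lambda/(24\lambda^{3/2})$. Otherwise $WJ\ge\frac12\sqrt{\Lambda/\lambda}$. In each case this is a constant times the largest term of $M(\lambda)$, so $N=\Omega(\rho)$. Also $WJ\le\Lambda$, so $N\le e^\lambda$.

*The instance.* We write a parameter as $\theta=1-u/\Lambda$. For integers $0\le t<J$, let

$$
a_t=1-\frac t{2J},\qquad h_t(u)=-a_tu-\frac{t^2}4.
$$

These lines are tangents of one parabola. They satisfy $h_t(u)\le-u/2$ for $u\ge0$. For integers $0\le s<J$,

$$
h_t(sJ)=h_s(sJ)-\frac{(s-t)^2}4,\qquad-J^2\le h_s(sJ)\le0.\tag{9}
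$$

For each $l\in[L]$, $0\le k<W$ and $0\le t<J$, create a block $(l,k,t)$ of $C$ locations in nest $l$, arranged on a cycle. The block has $C$ zones, one for each starting point of an arc of $n=\lceil C^{a_t}\rceil$ consecutive locations. Each zone has demand $e^{-3\lambda k}/C$. Its attraction is $y=\exp h_t(\Lambda-12\lambda k)$ on its arc and $0$ elsewhere. Thus $yC^{a_t\theta}=\exp h_t(u-12\lambda k)$.

If a plan opens a fraction $x$ of the block, the arcs contain $xn$ open locations on average. By Jensen's inequality and $n\le2C^{a_t}$, the zones of the block contribute at most

$$
e^{-3\lambda k}\min\big\{1,\ 2x^\theta\exp h_t(u-12\lambda k)\big\},\tag{10}
$$

where $x^0=1$.

*The scenarios.* In scenario $(l,k,s)$, nest $l$ has $u=12\lambda k+sJ$ and all other nests have $\theta=0$. Both $12\lambda k$ and $J^2$ are at most $\Lambda/\lambda$, so $\theta_l\ge1-2/\lambda$. Opening the whole block $(l,k,s)$ shows that

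$$
\mathrm{OPT}_{\boldsymbol\theta}\ge V/2,\qquad\text{where }V=\exp\big(-3\lambda k+h_s(sJ)\big).
$$

By (9), $V\ge e^{-3\lambda k-\lambda}$ and $V\ge e^{-5\Lambda/(4\lambda)}\ge e^{-5\Lambda/32}$.

Every block $(l',k',t)$ with $(l',k')\ne(l,k)$ contributes at most $2e^{-2\lambda}V$. This follows from (10) in three cases.

- If $l'=l$ and $k'>k$, it contributes at most $e^{-3\lambda(k+1)}$.
- If $l'=l$ and $k'<k$, it contributes at most $2e^{-3\lambda k'-6\lambda(k-k')}\le2e^{-3\lambda(k+1)}$.
- If $l'\ne l$, it contributes at most $2e^{-(\Lambda-\Lambda/\lambda)/2}\le2e^{-7\Lambda/16}\le2e^{-\Lambda/4}V$.

Together these blocks contribute at most $2e^{-\lambda}V$.

Let a plan $S$ open the fraction $x_{lkt}$ of each block, so that $\sum x_{lkt}\le1$. Since $1-\theta_l\le2/\lambda$, we have $x^{\theta_l}\le(x+e^{-\lambda})^{\theta_l}\le e^2(x+e^{-\lambda})$. By (9) and (10), in scenario $(l,k,s)$,

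$$
\frac{f_{\boldsymbol\theta}(S)}{\mathrm{OPT}_{\boldsymbol\theta}}\le4e^{-\lambda}+4e^2\sum_te^{-(s-t)^2/4}\big(x_{lkt}+e^{-\lambda}\big).
$$

The series $\sum_{d\in\mathbb Z}e^{-d^2/4}$ converges. So the average of the right side over the $N$ scenarios is $O(1/N+e^{-\lambda})=O(1/N)$. Every plan therefore has regret $\Omega(N)=\Omega(\rho)$. ∎
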